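# Data Selection for Mean Estimation as Biased Rounding: Exact Worst-Case Ratios and a Phase Transition at $n=(2d)^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can the mean of $n$ points selected from a dataset in $\mathbb R^d$ replace the mean of the whole dataset? Hanneke, Moran, Shlimovich and Yehudayoff (COLT 2025) asked for the worst-case ratio $F(d,n)$ of the two squared losses. We answer this question exactly in two infinite regimes, and asymptotically in $d$ for every budget. For $n\ge2$, we show that $F(d,n)=2n/(2n-1)$ if and only if $d\le3$. For large $d$, we show that $F(d,n)=1+(d+1-n)/(nd)$ whenever $n\le(1-o(1))(2d)^{2/3}$, and that this formula fails once $n\ge(2d)^{2/3}+2$. Finally, we determine $1+1/n-F(d,n)$ up to a factor $1+o(1)$ as $d\to\infty$, uniformly in $n$. The upper bounds come from random training sets that are deliberately biased and have almost no variance in the direction of their bias.

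## 1 Introduction

Learning theory usually fixes how the data are drawn and optimizes the learning rule. Data selection reverses these roles: the rule is fixed, and its training set is chosen from a larger dataset. Hanneke, Moran, Shlimovich and Yehudayoff [1] developed a worst-case theory of this setting and posed its basic unresolved cases as open problems [2].

This paper studies their question on mean estimation. Let $F(d,n)$ be the largest factor, over datasets in $\mathbb R^d$, by which the squared loss grows when the learner receives only the best $n$ points. It is shown in [1] that
$$\frac{2n}{2n-1}=F(1,n)\le F(d,n)\le 1+\frac1n=\lim_{d'\to\infty}F(d',n).\tag{1}$$
The upper bound is what i.i.d. sampling achieves on average. The problem is therefore to find how much optimal selection gains over i.i.d. sampling in a given dimension.

Our first contribution concerns low dimension. The one-dimensional value persists for $d=2$ and $d=3$ at every budget, and it fails for $d\ge4$ at every budget $n\ge2$.

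Our second contribution is an exact formula in high dimension, together with its sharp range of validity. The regular simplex is a worst dataset until $n$ reaches $(1-o(1))(2d)^{2/3}$. Just past $(2d)^{2/3}$, a simplex with one heavy vertex is strictly worse.

Our third contribution covers all budgets at once. We determine the gain over i.i.d. sampling up to a factor that tends to one as $d\to\infty$. For example, when $d\to\infty$ and $n/d^{2/3}\to\infty$,
$$F(d,n)=1+\frac1n\Big(1-\frac{3+o(1)}{(4d)^{1/3}}\Big).$$

These results do not give an exact value for every pair $(d,n)$. Appendix E states what remains open.

## 2 Preliminaries

**Data Selection.** A dataset $D$ is a finite multiset in $\mathbb R^d$ with mean $\mu$ and variance $V=|D|^{-1}\sum_{z\in D}\|z-\mu\|^2>0$. The loss of $h\in\mathbb R^d$ is $L_D(h)=|D|^{-1}\sum_{z\in D}\|z-h\|^2=V+\|h-\mu\|^2$. The learner returns the unweighted mean of its input, and points may be selected repeatedly. Thus
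$$F(d,n)=\sup_D\ \min_{z_1,\dots,z_n\in D}\frac{L_D\big((z_1+\dots+z_n)/n\big)}{L_D(\mu)}.$$
For a fixed support, the ratio is continuous in the masses of the points. Our examples may therefore use arbitrary positive real masses.

**Conditional Poisson Sampling.** Given positive weights $\lambda_1,\dots,\lambda_k$, this design draws an $N$-element set $S\subseteq[k]$ with probability proportional to $\prod_{i\in S}\lambda_i$. We use the following result of Chen, Dempster and Liu [7]. For every $q\in(0,1)^k$ with integer sum $N$, there are weights such that $\mathbb P[i\in S]=q_i$ for all $i$. We also use Newton's inequality $\sigma_r^2\ge\sigma_{r-1}\sigma_{r+1}$ for the elementary symmetric polynomials of positive numbers.

## 3 Data Selection as Randomized Rounding

**Shares and Counts:** A point of mass $p_i$ would ideally be selected $x_i=np_i$ times. We call $x_i$ its *share*. A training set replaces the shares by integer counts. We look for a random choice of counts that works for every placement of the points.

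**Definition 3.1.** A vector $x\in\mathbb R_{>0}^k$ with integer sum $n$ is *$c$-roundable* if there is a random $K\in\mathbb Z_{\ge0}^k$ with $\sum_iK_i=n$ such that
$$\mathbb E\langle a,K-x\rangle^2\le c\sum_ix_ia_i^2\qquad\text{for all }a\in\mathbb R^k .$$

**Lemma 3.2.** If every $x$ with sum $n$ and at most $d+1$ entries is $c$-roundable, then $F(d,n)\le1+c/n$.

The proof is in Appendix A.1. Multinomial counts show that every $x$ is $1$-roundable, which recovers the upper bound in (1).

**Splitting:** Suppose that $x'$ is obtained by splitting entries of $x$ into positive parts. If $x'$ is $c$-roundable, then so is $x$: add up the counts of the parts.

**Pairwise Form:** If the entries of a random vector $Y$ always sum to zero, then
$$\mathbb E\langle a,Y\rangle^2=-\sum_{i<j}\mathbb E[Y_iY_j](a_i-a_j)^2 .$$
Moreover, $\sum_{i<j}z_iz_j(a_i-a_j)^2\le(\sum_jz_j)\sum_iz_ia_i^2$ for $z\ge0$. Hence
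$$\mathbb E[Y_iY_j]\ge-z_iz_j\ \text{ for all }i\ne j\quad\Longrightarrow\quad\mathbb E\langle a,Y\rangle^2\le\Big(\sum_jz_j\Big)\sum_iz_ia_i^2.\tag{2}$$

**Bias:** Definition 3.1 does not require $\mathbb EK=x$. This freedom matters, since an unbiased count with a tiny share $x_i$ has variance at least $x_i(1-x_i)$, which forces $c$ close to $1$.

## 4 Theoretical Analysis

**Notation.** We write $m=d+1$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants, and $C$ may change from line to line.

### 4.1 Definition of Key Concepts

The *gain* $G(d,n)\in[0,1]$ is the fraction of the i.i.d. excess loss that selection can always remove:
$$F(d,n)=1+\frac{1-G(d,n)}{n}.$$
We compare it with
$$g(d,n)=\min_{0<s\le n}\Big\{\frac sd+\sqrt{\frac1s-\frac1n}\Big\},\qquad\Gamma(d,n)=\min\Big\{\frac{n-1}d,\ g(d,n)\Big\}.$$

### 4.2 Lower Bound on the Loss Ratio

Our hard datasets are simplices with $d$ interchangeable vertices, of total share $s$, and one further vertex. The proof is in Appendix A.2.

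**Theorem 4.1.** For all $d,n\ge1$, we have $G(d,n)\le\Gamma(d,n)$. Moreover, for every odd $u\ge1$ and every $\gamma>0$ with $1+\gamma u<2n(\gamma+1/d)$,
$$1-G(d,n)\ \ge\ \frac{1+2\gamma u+\gamma^2-\gamma(u^2-1)/d}{2(1+\gamma)(1+\gamma u)-(1+\gamma u)^2/n}.\tag{3}$$

### 4.3 Exact Value in Low Dimension

The next theorem is proved in Appendix B.

**Theorem 4.2.** Let $n\ge2$. Then $F(d,n)=2n/(2n-1)$ for $d\le3$, and $F(d,n)>2n/(2n-1)$ for $d\ge4$.

For instance, $F(2,3)=F(3,3)=6/5$, whereas (3) with $u=3$ and $\gamma=1/5$ gives $F(4,3)\ge135/112$.

### 4.4 Exact Value and Phase Transition in High Dimension

The following are our main results. Appendix C constructs the sampling designs, and Appendix D completes the proofs.

**Theorem 4.3.** For every $\eta\in(0,1)$ there is a $d_0$ such that, for $d\ge d_0$ and $1\le n\le(1-\eta)(2d)^{2/3}$,
$$F(d,n)=1+\frac{d+1-n}{nd}.\tag{4}$$
For every $d$ and every $n\ge(2d)^{2/3}+2$, the left side of (4) is strictly larger than the right side.

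**Theorem 4.4.** For all $d,n\ge1$,
$$(1-Cd^{-1/27})\,\Gamma(d,n)\le G(d,n)\le\Gamma(d,n).$$

The formula in the introduction follows because $\min_{s>0}(s/d+s^{-1/2})=3(4d)^{-1/3}$.

**Interpretation of the two terms of $g$:** The following informal picture guides the proofs. A point with a small share $x_i$ that is never selected twice has variance about $x_i(1-x_i)$. Undersampling it by a fraction $\beta_i$ lowers this to about $x_i(1-x_i-\beta_i)$. The gain is then $\min_i(x_i+\beta_i)$. The term $s/d$ comes from avoiding repetitions, and the square root comes from undersampling.

**Interpretation of the threshold:** Undersampling creates a bias, but the bias points in a single direction. If the design has no variance in that direction, a bias with $\sum_ix_i\beta_i^2<1$ is essentially free. Raising every $x_i+\beta_i$ to the average share $n/m$ requires $\sum_ix_i\beta_i^2\approx n^3/(4m^2)$ in the worst case. This reaches $1$ at $n\approx(2d)^{2/3}$.

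**Further Results:** All four theorems remain true if the selector may use at most $n$ points instead of exactly $n$. See Appendix A.3.

## 5 Related Work

The problem, the bounds (1) and the reduction to few support points come from [1, 2]. Zhang [3] treats a different question from [2], on weighted selection for linear regression. We also recall a determination of $F(d,2)$, possibly together with some low-dimensional cases, for which we cannot give a reference. We claim no priority for any such overlap. We know of no earlier result that matches Theorem 4.3 or 4.4 for $n\ge3$.

The bound $1+1/n$ is Maurey's argument [4], and the regular simplex is the standard hard example for approximate Carathéodory theorems [5]. The integrality step behind (3) is a hypermetric inequality [13]. Selection from an i.i.d. pool [14, 15] gives much smaller errors, since the pool is not adversarial.

Our designs build on survey sampling. Gabler [8] and Qualité [9] compare unbiased designs with multinomial sampling, which corresponds to $c=1$. Hájek [6] showed that the off-diagonal covariances of conditional Poisson sampling are approximately of rank one. Lemma C.1 is a version of this fact whose error vanishes at equal probabilities, as an exact result requires. Removing variance in chosen directions is the aim of balanced sampling [10, 11], and sorting before stratifying is familiar from particle filters [12]. We use such balance to pay for a deliberate bias.

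## 6 Conclusion

We determined the worst-case cost of data selection for mean estimation exactly for $d\le3$, exactly for large $d$ below the threshold $(2d)^{2/3}$, and asymptotically in $d$ for all budgets. The matching datasets all belong to the family behind Theorem 4.1. We conjecture that this family is extremal for every $d$ and $n$.

## A The Reduction and the Hard Datasets

### A.1 Proof of Lemma 3.2

Translate $D$ so that $\mu=0$. Minimize $\sum_zp_z\|z\|^2$ over probability vectors $p$ on $D$ with $\sum_zp_zz=0$. This linear program has $d+1$ equality constraints and value at most $V$. It therefore has an optimal solution supported on at most $d+1$ points $z_i$.

Round $x=np$ and select $z_i$ exactly $K_i$ times. Applying Definition 3.1 in each coordinate of $\mathbb R^d$ gives
$$\mathbb E\Big\|\frac1n\sum_iK_iz_i\Big\|^2=\frac1{n^2}\mathbb E\Big\|\sum_i(K_i-x_i)z_i\Big\|^2\le\frac c{n^2}\sum_ix_i\|z_i\|^2\le\frac{cV}n .$$
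Some realization of $K$ meets this bound. ∎

### A.2 Proof of Theorem 4.1

**Regular simplex.** Let $D$ be the standard basis of $\mathbb R^m$, which lies in a $d$-dimensional affine space. Then $V=1-1/m$. Since $K_i^2\ge K_i$, every selection has squared error at least $1/n-1/m$. Hence $1-G\ge(m-n)/(m-1)$, that is, $G\le(n-1)/d$.

**One distinguished vertex.** Fix $\gamma>0$ and $0<s<n$, and put $t=s/d$. Choose $v_1,\dots,v_d\in\mathbb R^d$ with $\langle v_i,v_j\rangle=\mathbf 1\{i=j\}+\gamma$. Give each $v_i$ mass $t/n$, and give the origin the remaining mass. With $W=s^2(\gamma+1/d)$, we have
$$nV=s(1+\gamma)-W/n .$$
Suppose that $v_i$ is selected $K_i$ times, and let $J=\sum_{i\le d}K_i$. Then $n^2$ times the squared error equals
$$\sum_{i\le d}(K_i-t)^2+\gamma(J-s)^2\ \ge\ \Phi(J):=J(1-2t)+st+\gamma(J-s)^2 .$$
Therefore $1-G\ge\min_{J\in\mathbb Z}\Phi(J)/(nV)$.

To prove $G\le g$, let $b=\sqrt{1/s-1/n}$ and $\gamma=1/(2sb)$. We may assume $t+b<1$, since $G\le1$. For every real $J$,
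$$\Phi(J)\ge s(1-t)-\frac1{4\gamma}=s\Big(1-t-\frac b2\Big),\qquad nV\le s(1+\gamma sb^2)=s\Big(1+\frac b2\Big).$$
The quotient is at least $1-t-b$, so $G\le t+b$. The endpoint $s=n$ follows by continuity.

To prove (3), take $s=(1+\gamma u)/(2(\gamma+1/d))<n$. Then $W=s(1+\gamma u)/2$ and $\Phi(J)=\gamma J(J-u)+W$. As $u$ is odd, $\Phi(J)\ge W-\gamma(u^2-1)/4$ for every integer $J$. Multiplying this bound and $nV$ by $2(1+\gamma u)/s$ gives the numerator and denominator of (3). ∎

### A.3 Selecting Fewer Points

Allowing $n'<n$ points cannot increase $F$, so only the lower bounds need checking. The simplex bound $1/n'-1/m$ only grows.

In the second family, put $r=n/n'$ and $J=r\sum_iK_i\ge0$. The lower bound $\Phi(J)$ becomes $\Phi(J)+(r-1)J$. The proof of $G\le g$ allowed real $J$, so it is unchanged.

For (3), the case $J=0$ is immediate. Otherwise $j=J/r$ is a positive integer, and
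$$\Phi(J)+(r-1)J-W=\gamma J(J-u)+(r-1)J .$$
This is nonnegative if $u=1$, or if $\gamma u\le1/(n-1)$. These are the only cases of (3) used below. For the variant with at most $n$ points, we assert (3) only in these cases.

## B Proof of Theorem 4.2

**Lower bounds.** Taking $u=\gamma=1$ in (3) gives $1-G\ge n/(2n-1)$ for all $d$. For $d=4$ and $u=3$, every $\gamma>0$ is admissible, and (3) reads
$$1-G(4,n)\ge\frac{n(1+4\gamma+\gamma^2)}{(1+3\gamma)\big(2n-1+(2n-3)\gamma\big)} .$$
At $\gamma=0$ the right side equals $n/(2n-1)$ and has logarithmic derivative $2/(2n-1)>0$. Since $F$ is nondecreasing in $d$, the strict inequality holds for all $d\ge4$.

**Upper bound.** Let $x$ have at most four entries, and put $\lambda=1/(2n-1)$. By (2) and Lemma 3.2, it suffices to find $K$ with
$$\mathbb E(K_i-x_i)(K_j-x_j)\ge-\lambda x_ix_j\qquad(i\ne j).\tag{5}$$
For a nonnegative integer vector $b$, set $f=x-b$ and $r=\lambda(nx-(n-1)b)=\lambda(nf+b)$. Since $1-2n\lambda=-\lambda$,
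$$f_if_j-r_if_j-r_jf_i=\lambda(b_ib_j-x_ix_j)\ge-\lambda x_ix_j.\tag{6}$$
Let $z=nx/(n-1)$, and write $\mathbf 1_i$ for the $i$th unit vector. Note that $r\ge0$ whenever $b\le z$.

*Case 1: $\sum_i\lfloor z_i\rfloor\ge n-1$.* Choose $b\le z$ with sum $n-1$. Then $\sum_ir_i=1$. Let $K=b+\mathbf 1_i$ with probability $r_i$. The left side of (5) equals the left side of (6).

*Case 2: $\sum_i\lfloor z_i\rfloor\le n-2$.* Since $\sum_iz_i>n+1$, there are exactly four entries, and $b=\lfloor z\rfloor$ has sum $n-2$. Thus $\sum_if_i=2$ and every $f_i<1$. Relabel so that $f_1$ is largest, which gives $f_1\ge1/2$. Put $\nu=(n-1)\lambda-r_1>0$. Then $\sum_{j>1}r_j=1+\nu$.

We claim that there are $h_j\in[0,\min(\lambda b_j,r_j)]$, for $j>1$, with sum $2\nu$. Let $f^-=\sum_j\max(-f_j,0)$. Direct substitution gives
$$\sum_{j>1}\min(\lambda b_j,r_j)-2\nu=\lambda\big(b_1+n(2f_1-1-f^-)\big).$$
If $f^-=0$, this is nonnegative. If $f^->0$, at most three of the $f_j$ are positive, so $f^-\le3f_1-2\le2f_1-1$. This proves the claim.

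For each $j>1$, take
$$K=b+\mathbf 1_1+\mathbf 1_j\ \text{ with probability }r_j-h_j,\qquad K=b+2\cdot\mathbf 1_j\ \text{ with probability }h_j/2 .$$
These probabilities sum to one. The vector $Y=K-b$ has $\mathbb EY_j=r_j$ for $j>1$ and $\mathbb EY_1=r_1+n\lambda$.

For distinct $i,j>1$ we have $Y_iY_j=0$, so (6) gives (5). For the pair $(1,j)$, the left side of (5) exceeds that of (6) by $r_j-h_j-n\lambda f_j=\lambda b_j-h_j\ge0$. ∎

## C Two Sampling Designs

Throughout this appendix, $0<\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$, and $\epsilon=\delta^{1/9}$.

### C.1 A Second-Order Bound for Conditional Poisson Sampling

**Lemma C.1.** Let $q\in(0,\delta]^k$ have integer sum $N$, and let $t\in[0,\delta]$. Put
$$c=\frac{1-t}{1-t/N},\quad\kappa=\frac{1-c/N}{1-2t/N},\quad\xi_i=q_i-t,\quad\bar\xi=\frac1N\sum_iq_i\xi_i,\quad\tau^2=\frac1N\sum_iq_i\xi_i^2 .$$
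There is a random $K\in\{0,1\}^k$ with sum $N$ and mean $q$ such that $\operatorname{Var}\langle a,K\rangle\le\sum_i\rho_iq_ia_i^2$ for all $a$, where
$$\rho_i=c-\kappa\xi_i+O(\xi_i^2+\tau^2+\delta|\bar\xi|).$$
In particular, the choice $t=0$ gives $\rho_i=1-(1-1/N)q_i+O(\delta^2)$.

*Proof.* Use conditional Poisson sampling with marginals $q$. Let $\sigma_r$ be the elementary symmetric polynomials of the weights, and let $\sigma_r^{(i)}$ omit $\lambda_i$. Rescale the weights so that $\sigma_{N-1}=\sigma_N$.

*Step 1: coefficient bounds.* The inclusion probability at sample size $r$ is
$$\pi_i^{(r)}=\frac{\lambda_i}{\lambda_i+\sigma_r^{(i)}/\sigma_{r-1}^{(i)}},\qquad\pi_i^{(0)}=0.$$
It is nondecreasing in $r$ by Newton's inequality. Since $q_i=\lambda_i(1-\pi_i^{(N-1)})$, we get $q_i\le\lambda_i\le q_i/(1-q_i)\le2\delta$.

Let $R_r=r\sigma_r/\sigma_{r-1}=\sum_i\lambda_i(1-\pi_i^{(r-1)})$. Then $R_N=N$. The increments $\pi_i^{(r)}-\pi_i^{(r-1)}$ are nonnegative and sum to one, so $0\le R_r-R_{r+1}\le1$. For $0\le l<N$, it follows that
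$$1-\frac{2l}N\le\frac{\sigma_{N-l-1}}{\sigma_{N-l}}=\frac{N-l}{R_{N-l}}\le1-\frac lN .$$
Put $b_r=\sigma_{N-r}/\sigma_N$, with $b_r=0$ for $r>N$. Multiplying these ratios gives
$$b_1=1,\qquad b_2\le1-1/N,\qquad1-r^2/N\le b_r\le1.\tag{7}$$

*Step 2: the covariance kernel.* Dividing $\prod_j(1+\lambda_jX)$ by $1+\lambda_iX$ gives $\sigma_r^{(i)}=\sum_{p\ge0}(-\lambda_i)^p\sigma_{r-p}$. Hence $q_i=\pi(\lambda_i)$, where $\pi(\lambda)=\lambda\sum_{p\ge0}(-\lambda)^pb_{p+1}$. Dividing by two such factors gives, for $i\ne j$,
$$-\operatorname{Cov}(K_i,K_j)=\frac{\lambda_i\lambda_j}NH(\lambda_i,\lambda_j),$$
$$H(\lambda,\lambda')=N\sum_{p,r\ge0}(-\lambda)^p(-\lambda')^r\,(b_{p+1}b_{r+1}-b_{p+r+2}).$$
By (7), the $(p,r)$ coefficient of $H$ has modulus at most $(p+r+2)^2$, and $H(0,0)\in[1,4]$. On $[0,2\delta]^2$ we therefore have $1/2\le H\le5$, and $\log H$ has bounded second derivatives. Also $\pi'\ge1/2$ on $[0,2\delta]$. So there is an $\ell\in[0,2\delta]$ with $\pi(\ell)=t$, and $|\lambda_i-\ell|\le2|\xi_i|$.

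*Step 3: comparison with rank one.* Integrating the mixed derivative of $\log H$ gives an absolute constant $C_0$ with
$$\Big|\log\frac{H(\lambda_i,\lambda_j)H(\ell,\ell)}{H(\lambda_i,\ell)H(\lambda_j,\ell)}\Big|\le C_0(\xi_i^2+\xi_j^2).$$
Define $z_i=\lambda_iH(\lambda_i,\ell)e^{C_0\xi_i^2}/\sqrt{NH(\ell,\ell)}$. This is within constant factors of $q_i/\sqrt N$, and
$$z_iz_j\big(1-2C_0(\xi_i^2+\xi_j^2)\big)\le-\operatorname{Cov}(K_i,K_j)\le z_iz_j.\tag{8}$$
By (2), the variance bound holds with $\rho_i=z_i\sum_jz_j/q_i$. These numbers lie between two positive absolute constants.

Put $\bar\rho=\sum_iq_i\rho_i/N$, so that $(\sum_jz_j)^2=N\bar\rho$. Summed over $j\ne i$, the middle term of (8) equals $q_i(1-q_i)$. Dividing by $q_i$ yields
$$\rho_i-\frac{\rho_i^2q_i}{N\bar\rho}-1+q_i=O(\xi_i^2+\tau^2).\tag{9}$$

*Step 4: linearization.* By (9), $r_i=\rho_i-c$ and $\bar r=\bar\rho-c$ are $O(\delta)$. The left side of (9) vanishes at $(\rho_i,\bar\rho,q_i)=(c,c,t)$. Taylor expansion at this point gives
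$$\Big(1-\frac{2t}N\Big)r_i+\frac tN\bar r+\Big(1-\frac cN\Big)\xi_i=O(r_i^2+\bar r^2+\xi_i^2+\tau^2).\tag{10}$$
Thus $|r_i|\le C(|\xi_i|+\tau^2)+C\delta(|r_i|+|\bar r|)$. Averaging with weights $q_i/N$ gives $|\bar r|=O(\tau)$, and then $|r_i|=O(|\xi_i|+\tau)$. So the right side of (10) is $O(\xi_i^2+\tau^2)$. Averaging (10) itself now gives $\bar r=O(|\bar\xi|+\tau^2)$. Substituting this into (10) proves the lemma. ∎

### C.2 Absorbing a Bias

**Lemma C.2.** Let $q$, $t$ and $\rho$ be as in Lemma C.1, with $N=n$. Let $y_i=q_iw_i$, where $\chi^2:=\sum_iq_iw_i^2\le1-\epsilon$. There is a random $K\in\mathbb Z_{\ge0}^k$ with sum $n$ and mean $q$ such that, for all $a$,
$$\operatorname{Var}\langle a,K\rangle+\langle a,y\rangle^2\le\sum_iq_ia_i^2\Big[\rho_i+C\epsilon\Big(\delta\chi^2+\frac{w_i^2}\delta\Big)\Big].$$

The left side equals $\mathbb E\langle a,K-x\rangle^2$ for $x=q+y$.

*Proof.* Put $B=\lceil1/\epsilon\rceil$ and $h=\epsilon\sqrt\delta$. If $\chi=0$ or $n<3B$, the design of Lemma C.1 suffices, because $\langle a,y\rangle^2\le n\sum_iq_iw_i^2a_i^2$ and $B\le C\epsilon/\delta$. Assume from now on that $\chi>0$ and $n\ge3B$.

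*Step 1: a blocked design.* Sort the indices by increasing $w_i$, and lay out consecutive intervals of lengths $q_i$ on $[0,n)$. Regard $a$ and $w$ as step functions on $[0,n)$.

Choose a residue modulo $B$ uniformly, and cut at all integers in $[B,n-B]$ with that residue. The resulting blocks have integer lengths in $[B,2B)$. Each original interval is cut with probability at most $1/B$.

Apply Lemma C.1 with $t=0$ independently in each block, using the lengths of its pieces as marginals. Let $K'_i$ be the total count of the pieces of interval $i$. For every choice of cuts, $K'$ has sum $n$ and mean $q$.

Fix the cuts. On a piece of length $l$, set $\varphi=1-l+C\epsilon\delta$, which bounds the coefficient supplied by Lemma C.1. Note that $\varphi=1+O(\delta)$. Let $\|\cdot\|$ be the norm of $L^2([0,n),\varphi\,du)$, and let $P$ be the orthogonal projection onto functions that are constant on each block. Block totals are deterministic, so
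$$\operatorname{Var}(\langle a,K'\rangle\mid\text{cuts})\le\|a-Pa\|^2=\|a\|^2-\|Pa\|^2.\tag{11}$$

*Step 2: $w$ is nearly constant on most blocks.* Let $M=\chi/\sqrt B$. Since $w$ is monotone and $\int w^2=\chi^2$, we have $|w|\le M$ outside the first and last blocks.

For any other block $I$, let $o_I=\sup_Iw-\inf_Iw$ and $M_I=\max(\inf_I|w|,hM)$. Call $I$ *good* if $o_I\le hM_I$. Let $T$ be the union of all remaining blocks, including the first and last. Since $\sum_Io_I\le2M$,
$$\sum_{I\text{ good}}|I|\,o_I^2\le h^2\chi^2+2B\cdot h^2M\cdot2M=5h^2\chi^2.\tag{12}$$

To bound $|T|$, give $[-M,M]$ the measure $du/(|u|+hM)$, whose total mass is $2\log(1+1/h)$. The ranges $[\inf_Iw,\sup_Iw]$ have disjoint interiors. If $o_I>hM_I$, the range of $I$ contains an interval of length $hM_I$ on which $|u|\le2M_I$. Its measure is then at least $h/3$. Hence
$$|T|\le\frac{CB\log(1/h)}h\le\frac{C\epsilon^2}\delta,\tag{13}$$
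where we used $\sqrt\delta\log(1/\delta)\le C\epsilon^4$.

*Step 3: bounding the bias.* Let $f=w\mathbf 1_{T^c}/\varphi$. Then $\|f\|\le(1+C\delta)\chi$. By (12), $\|f-Pf\|\le C(\delta+h)\chi\le Ch\chi$. Since $\langle a,y\rangle=\int fa\varphi+\int_Twa$, the Cauchy–Schwarz inequality gives
$$|\langle a,y\rangle|\le(1+C\delta)\chi\|Pa\|+Ch\chi\|a\|+\Big(|T|\int w^2a^2\Big)^{1/2}.$$
Apply $(X+Y)^2\le X^2/(1-\epsilon/2)+2Y^2/\epsilon$ and (13). With $p=\chi^2/(1-\epsilon)\le1$, we obtain
$$\langle a,y\rangle^2\le p\|Pa\|^2+C\epsilon\sum_iq_ia_i^2\Big(\delta\chi^2+\frac{w_i^2}\delta\Big).\tag{14}$$

*Step 4: mixing.* Use $K'$ with probability $p$, and otherwise use the unblocked design of Lemma C.1. All conditional means equal $q$, so the variances average. The terms in $\|Pa\|^2$ from (11) and (14) cancel. Averaging over the cuts gives
$$\mathbb E\|a\|^2\le\sum_iq_ia_i^2(1-q_i+C\epsilon\delta).$$
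Finally, $1-q_i\le\rho_i$, as one sees by taking $a=\mathbf 1_i$ in Lemma C.1. Together with $p\le2\chi^2$, this proves the lemma. ∎

**Corollary C.3.** Let $x\in(0,\delta/2]^k$ have integer sum $n$. Suppose that $\beta\in[-\delta,\delta]^k$ satisfies
$$\sum_ix_i\beta_i=0,\qquad\sum_ix_i\beta_i^2\le1-2\epsilon,\qquad x_i+\beta_i\ge\Delta\ \text{ for all }i.$$
Then $x$ is $\big(1-\Delta+C\delta(\epsilon+1/n)\big)$-roundable.

*Proof.* Apply Lemma C.2 with $t=0$, $q_i=x_i(1-\beta_i)$ and $w_i=\beta_i/(1-\beta_i)$. Here $\chi^2\le(1-2\epsilon)/(1-\delta)\le1-\epsilon$. The coefficient of $x_ia_i^2$ is at most
$$(1-\beta_i)(1-q_i+\delta/n+C\epsilon\delta)\le1-x_i-\beta_i+C\delta(\epsilon+1/n).\qquad∎$$

## D Proofs for Section 4.4

### D.1 Choosing the Bias

**Lemma D.1.** Let $0<\Delta\le n/m$. Let $x$ be a positive vector with sum $n$ and with at most $m$ entries smaller than $2\Delta$. There is a $\beta$ with $|\beta_i|\le\Delta$, $\sum_ix_i\beta_i=0$ and $x_i+\beta_i\ge\Delta$, such that
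$$\sum_ix_i\beta_i^2\le\sup_{0<s<n}\frac{(\Delta-s/m)_+^2}{1/s-1/n}.$$

*Proof.* Choose $L\in[\Delta,2\Delta]$ with $\sum_ix_i(L-x_i)_+=(L-\Delta)n$. Such an $L$ exists by continuity: the left side is nonnegative at $L=\Delta$, and it is at most $m\Delta^2\le\Delta n$ at $L=2\Delta$.

Put $\theta_i=(L-x_i)_+$, $\nu=L-\Delta$ and $\beta_i=\theta_i-\nu$. The first three properties are immediate. If $\nu=0$ then $\beta=0$, so assume $\nu>0$.

The numbers $P_i=x_i\theta_i$ lie in $[0,L^2/4]$ and sum to $\nu n$. At most $m$ of them are nonzero. Moreover, $x_i\theta_i^2\le\psi(P_i)$ for the concave function
$$\psi(P)=P\Big(L/2+\sqrt{L^2/4-P}\Big).$$
Let $\theta=L/2+\sqrt{L^2/4-\nu n/m}$ and $s=m(L-\theta)>0$, so that $s\theta=\nu n$. Jensen's inequality gives
$$\sum_ix_i\beta_i^2=\sum_ix_i\theta_i^2-\nu^2n\le m\,\psi(\nu n/m)-\nu^2n=s\theta^2(1-s/n).$$
If $s\ge n$, we are done. Otherwise $\Delta-s/m=\theta(1-s/n)$, and the right side equals $(\Delta-s/m)^2/(1/s-1/n)$. ∎

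### D.2 Proof of Theorem 4.3

If $n\ge(2d)^{2/3}+2$, then $(n-2)\sqrt n>2d$. Theorem 4.1 with $s=n/2$ gives
$$G\le\frac n{2d}+\frac1{\sqrt n}<\frac{n-1}d,$$
which proves the second assertion.

For the first assertion, the lower bound on $F$ is Theorem 4.1, and the case $n=1$ follows from $G\ge0$. Let $n\ge2$, and put
$$t=\frac nm,\qquad c=\frac{1-t}{1-t/n}=1-\frac{n-1}d,\qquad\delta=12t,\qquad\epsilon=\delta^{1/9}.$$
Then $nt^2\le4(1-\eta)^3$, and $t\to0$ as $d\to\infty$, uniformly in $n$. By Lemma 3.2, it suffices to show that every $x$ with sum $n$ and at most $m$ entries is $c$-roundable.

**Distance from equal shares.** Split each entry exceeding $6t$ into parts in $(3t,6t]$, and keep the name $x$. Define
$$e_i=x_i-t,\qquad\alpha=\frac1n\sum_ix_ie_i,\qquad v=\frac1n\sum_ix_ie_i^2 .$$
Let $k'$ be the number of entries exceeding $3t$. There are at most $m$ other entries, so $\sum_ie_i\ge-k't$. Also $\sum_ie_i^2\ge4k't^2$. Therefore
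$$n\alpha=\sum_ie_i^2+t\sum_ie_i\ge\frac34\sum_ie_i^2 .$$
Since $x_i\le6t$, it follows that
$$|e_i|\le5t,\qquad0\le\alpha\le5t,\qquad v\le8t\alpha.\tag{15}$$

Let $\kappa$ be as in Lemma C.1 with $N=n$. For large $d$ we have $\kappa=1-1/n+O(t)\ge0.45$. Set
$$\beta_i=\frac1{c-\kappa t}\Big(\kappa(\alpha-e_i)+\frac{e_i^2-v}{100t}\Big),\qquad q_i=x_i(1-\beta_i),\qquad w_i=\frac{\beta_i}{1-\beta_i}.$$
Then $\sum_ix_i\beta_i=0$, so $\sum_iq_i=n$. By (15), both $\beta_i$ and $w_i$ are $O(|e_i|+\alpha)$. Hence $q_i\in(0,\delta]$, and
$$\chi^2=\sum_iq_iw_i^2\le C_1nt\alpha$$
for an absolute constant $C_1$.

**Case 1: $C_1nt\alpha\le1/2$.** Apply Lemma C.2 with reference value $t$. In the notation of Lemma C.1, $\xi_i=e_i-t\beta_i-e_i\beta_i$. From (15) and $\sum_ix_i\beta_i=0$, we get
$$\xi_i^2+\beta_i^2=O(e_i^2+t\alpha),\qquad\tau^2=O(t\alpha),\qquad\bar\xi=\alpha+O(t\alpha).$$
Consequently,
$$\begin{aligned}(1-\beta_i)\rho_i&=c-\kappa e_i-(c-\kappa t)\beta_i+O(e_i^2+t\alpha)\\&=c-\kappa\alpha-\frac{e_i^2-v}{100t}+O(e_i^2+t\alpha)\\&\le c-\frac\alpha3-\frac{e_i^2}{200t}\end{aligned}$$
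for large $d$. Since $nt^2\le4$, the additional term in Lemma C.2 contributes
$$O\big(\epsilon(t\chi^2+w_i^2/t)\big)=O\big(\epsilon(\alpha+e_i^2/t)\big).$$
The two negative terms absorb this once $d$ is large. Thus $x$ is $c$-roundable.

**Case 2: $C_1nt\alpha>1/2$.** Now $nt^2\le4$ gives $\alpha\ge t/(8C_1)$, and $\alpha\le5t$ gives $1/n=O(t^2)$. We use a different bias.

Let $\beta^0$ be given by Lemma D.1 with $\Delta=t$. Then
$$\sum_ix_i(\beta_i^0)^2\le\sup_{0<s<n}\frac{ns(n-s)}{m^2}=\frac{nt^2}4\le(1-\eta)^3 .$$
Let $\beta_i^1=\alpha-e_i$. Then $\sum_ix_i\beta_i^1=0$, $x_i+\beta_i^1=t+\alpha$, and $\sum_ix_i(\beta_i^1)^2\le25nt^2\le100$.

Put $\omega=\eta/20$ and $\beta'=(1-\omega)\beta^0+\omega\beta^1$. Using the triangle inequality for the last bound, we have
$$|\beta'_i|\le\delta,\qquad x_i+\beta'_i\ge t+\omega\alpha,\qquad\Big(\sum_ix_i{\beta'_i}^2\Big)^{1/2}\le1-\frac\eta2 .$$
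For large $d$, Corollary C.3 shows that $x$ is $\big(1-t-\omega\alpha+O(\epsilon t)\big)$-roundable. Since $\omega\alpha\ge\omega t/(8C_1)$, this constant is at most $1-t\le c$ once $d\ge d_0(\eta)$. ∎

### D.3 Proof of Theorem 4.4

The upper bound is Theorem 4.1. Since $G\ge0$, we may enlarge $C$ and assume that $d$ is large. If $n\le d^{2/3}$, Theorem 4.3 with $\eta=1/3$ gives $G=(n-1)/d\ge\Gamma$.

Let $n>d^{2/3}$. The choice $s=d^{2/3}$ shows that $g\le2d^{-1/3}$. Treating $s\ge d^{2/3}/2$ and $s<d^{2/3}/2$ separately shows that $g\ge d^{-1/3}/2$.

Put $\delta=16d^{-1/3}$, $\epsilon=\delta^{1/9}$ and $\Delta=(1-2\epsilon)g$. Since $1-2\epsilon\le d/m$,
$$\Delta\le\frac sm+(1-2\epsilon)\sqrt{\frac1s-\frac1n}\qquad(0<s\le n).\tag{16}$$
In particular, $\Delta\le n/m$.

Given $x$ with sum $n$ and at most $m$ entries, split each entry exceeding $4\Delta$ into parts in $(2\Delta,4\Delta]$. All entries are now at most $\delta/2$, and at most $m$ of them are smaller than $2\Delta$. By (16), Lemma D.1 supplies a bias with $\sum_ix_i\beta_i^2\le(1-2\epsilon)^2$. Corollary C.3 and Lemma 3.2 give
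$$G\ge\Delta-C\delta(\epsilon+1/n)\ge(1-Cd^{-1/27})\,g .$$
Since $g\ge\Gamma$, the theorem follows. ∎

## E Limitation

The exact value of $F(d,n)$ is not determined here for $4\le d<d_0$, or for $d\ge4$ at budgets near or above $(2d)^{2/3}$. For the latter budgets, Theorem 4.4 gives the leading term of the gain as $d\to\infty$. We have not computed $d_0$ or optimized the exponent $1/27$. Our conjecture that the supremum of (3) over admissible $u$ and $\gamma$ equals $1-G(d,n)$ for all $d$ and $n$ is unproved.
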